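# Min-max cumulative prediction of a drifting process that may depend on the measurement noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study one-step prediction of a multivariate process whose changes are bounded in mean square. The process is observed in white noise, and the dependence between process and noise is arbitrary. For this noise model den Boer (2013) bounded the error of weighted least squares at a single time, and asked for the min-max estimator under cumulative squared error. We determine the min-max cumulative error over all estimators, up to an additive term that does not grow with the horizon. Both the optimal predictor and a least favourable Gaussian process are explicit in terms of two scalar parameters. The optimal weights have a non-rational generating function and are never all nonnegative, so weighted least squares loses a positive amount in every period. For slow drift, the factor 2 in den Boer's long-run bound can be lowered to an explicit constant, numerically 1.697, and no further. If the changes are bounded almost surely in norm and the noise variances are equal, the same value is optimal among affine estimators in dimension two or more, and among all estimators in a high-dimensional limit.

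Keywords: robust estimation, min-max lower bounds, cumulative prediction error, unknown cross-correlation, exponential smoothing.

## 1 Introduction

A decision maker who tracks a changing parameter pays for her estimation error in every period. She may have some idea of how fast the parameter moves and how accurate her measurements are. It is harder to know whether the movements and the measurement errors have common causes.

Den Boer (2013) proposes a framework that does not require this knowledge. The noise is uncorrelated over time, the parameter process lies in an uncertainty set, and the two may be dependent. For bounded one-step changes he minimizes squared bias plus variance over all nonnegative weight functions, and finds that linearly decaying weights are optimal. If $G^*$ is the minimal value, the long-run error per period is at most $2G^*$, where the factor 2 pays for the unknown dependence. He leaves two questions open: what is optimal for the cumulative error (his Remark 2), and what can be gained outside the weighted least-squares family (his Section 4).

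One related line of work is robust Wiener filtering, surveyed by Kassam and Poor (1985). Vastola and Poor (1984) reduce causal problems with uncertain signal and noise spectra to finding a least favourable pair of spectra. Moustakides and Kassam (1983) allow an uncertain cross-spectrum, for non-causal filters. From this literature we take the strategy of proving optimality by exhibiting a least favourable model.

A second line is mixed $H_2/H_\infty$ theory. Zhou et al. (1994) evaluate the worst-case performance of a *given* linear system with one white input and one power-bounded input that may depend on it. Our upper bound uses their type of Lagrangian estimate. Doyle et al. (1994) treat the design problem when the dependence is causal. More recently, Malik et al. (2024) study $H_2$ control under an $H_\infty$ constraint, and Kargin et al. (2024) study filtering over a Wasserstein ball of disturbance laws. Both find non-rational optima, characterized by fixed-point equations with a finite-dimensional parameter. Their uncertainty sets differ from ours, and we know of no earlier solution of the present prediction problem under unrestricted dependence.

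Here we answer both of den Boer's questions for changes that are bounded in mean square. His formula for $G^*$ is the same on this uncertainty set as under an almost sure bound. The main result is an explicit number $V$ such that every estimator, linear or not, has worst-case cumulative error at least $nV$ over $n$ periods, while one linear estimator guarantees $nV+O(1)$. The main step is to reduce the nonlinear optimality conditions to a single monotone scalar equation.

The solution shows how much room the earlier results leave. No weighted least-squares estimator attains $V$, even with weights that change every period. For slow drift, $V/G^*$ tends to approximately $1.697$, and retuned exponential smoothing comes within about 1.2 percent of $V$. We also transfer the lower bound to almost surely bounded changes. The transfer is exact in the multivariate cases named in the abstract. In dimension one it covers affine estimators and leaves a gap, of about 7 percent for slow drift.

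Section 2 describes the model. Section 3 states the main theorem. Sections 3.1, 3.2 and 3.3 treat nonnegative weights, slow drift and almost sure bounds. Section 4 discusses what remains open, and the Appendix gives the proofs.

**Notation.** For a function $g$ on the unit circle, $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g(e^{i\omega})\,d\omega$. A series $g(w)=\sum_k g_kw^k$ acts on a sequence $\xi$ by $(g\xi)(t)=\sum_k g_k\xi(t-k)$. We write $D(w)=1-w$. A function is *stable* if it is analytic on a neighbourhood of the closed unit disc and has real Taylor coefficients.

## 2 Prediction under unknown dependence

We observe $z(t)=Y(t)+\epsilon(t)\in\mathbb R^m$ for $t=1,2,\dots$. Fix $d>0$ and $\sigma_1,\dots,\sigma_m\ge0$ with $\sigma^2=\sum_j\sigma_j^2>0$. The pair $(Y,\epsilon)$ is *admissible* if, for all $j$ and all $t\neq t'$,

$$E[\epsilon_j(t)]=0,\qquad E[\epsilon_j(t)\epsilon_j(t')]=0,\qquad E[\epsilon_j(t)^2]\le\sigma_j^2, \tag{1}$$

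$$E\|Y(t+1)-Y(t)\|^2\le d^2. \tag{2}$$

Condition (1) is the noise model of den Boer (2013). The joint law is not otherwise restricted, so $Y(t)$ may be correlated with both earlier and later noise terms. Den Boer also assumes $\sup_tE\|Y(t)\|<\infty$. Our examples satisfy this once they are held constant after the horizon.

An *estimator* is a sequence of measurable functions $f_t$ of $z(1),\dots,z(t)$. The min-max cumulative error is

$$R_n=\inf_{f}\ \sup_{(Y,\epsilon)\text{ admissible}}\ \sum_{t=1}^nE\|f_t-Y(t+1)\|^2 .$$

A *weighted least-squares estimator* has the form $f_t=\sum_{k=0}^{t-1}\varphi_k z(t-k)$, with deterministic weights $\varphi_k\ge0$ that sum to one. We allow the weights to depend on $t$. By Minkowski's inequality, its error at time $t$ is at most $2G(\varphi)$, where

$$G(\varphi)=d^2\Big(\sum_k(k+1)\varphi_k\Big)^2+\sigma^2\sum_k\varphi_k^2 .$$

Den Boer (2013, Theorem 2) shows that the minimizer of $G$ is the positive part of a decreasing linear function, and is the same for all large $t$. We denote its value by $G^*$.

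## 3 Optimal prediction for the cumulative error

For $b\in(0,1)$ put

$$\omega_b=2\arcsin(b/2)\in(0,\pi/3),\qquad q(w)=2-b^2-w-w^{-1}.$$

On the unit circle, $q=|D|^2-b^2=2(\cos\omega_b-\cos\omega)$. Define $c=c(b)>0$ by

$$\Big\langle\frac{\operatorname{arsinh}(q/2c)}{q}\Big\rangle=\frac{\pi-3\omega_b}{4\sin\omega_b}. \tag{3}$$

The left side is smooth in $(b,c)$, has a negative derivative in $c$, and decreases from $\infty$ to $0$ as $c$ increases. Hence $c(b)$ exists, is unique, and is smooth in $b$. On the circle define

$$y=\tfrac12\big(\sqrt{q^2+4c^2}-q\big),\qquad x=\tfrac12\big(\sqrt{q^2+4c^2}+q\big)=c^2/y .$$

Let $M(b)=\langle y\rangle$ and

$$V=V(d,\sigma)=\min_{0<b<1}\frac{d^2+\sigma^2M(b)}{b^2}. \tag{4}$$

To describe the optimal weights, expand $-\operatorname{arsinh}(q(e^{i\omega})/2c)=\sum_{k\ge0}a_k\cos k\omega$ and set $F(w)=\exp(\sum_k a_kw^k)$. The expanded function is real-analytic, so $F$ and $1/F$ are stable. On the circle, $|F|=y/c$. With $S(w)=1-(2-b^2)w+w^2$, define

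$$\Psi(w)=\sum_{k\ge0}\psi_kw^k=\frac{S(w)F(w)}{b\,\big(1-w+bw^2F(w)\big)}. \tag{5}$$

**Theorem 1.** *The minimum in (4) is attained. Let $b$ be a minimizer. Under (1) and (2), for all $m\ge1$ and $n\ge1$,*

$$nV\ \le\ R_n\ \le\ nV+\sigma^2/b^2 .$$

*The function $\Psi$ is stable, $\Psi(1)=1$, and the upper bound is achieved by*

$$f_t=z(1)+\sum_{k=0}^{t-1}\psi_k\big(z(t-k)-z(1)\big). \tag{6}$$

Two lemmas carry the proof. The first explains equation (3): it makes the zeros of the denominator in (5) on the circle cancel against those of $S$.

**Lemma 1.** *For every $b\in(0,1)$, the functions*

$$A=\frac{D+bw^2F}{S},\qquad B=\frac{b-wDF}{S}$$

*and $1/A$ are stable. Moreover $A(0)=1$, $B(0)=b$, and*

$$DA+bwB=1,\qquad bA-DB=wF,\qquad |A|^2-|B|^2=1/x, \tag{7}$$

*where the last identity holds on the unit circle.*

Put $T=B/(bA)$ and $H=w\Psi$. Since $\Psi=F/(bA)$, Lemma 1 gives $H=1-DT$ and $T(0)=1$. In particular $\Psi(1)=1$, and the coefficients of $T$ are $T_k=\sum_{i\ge k}\psi_i$. Since $|F|^2/y=1/x$, it also gives

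$$b^2|T|^2+b^2|H|^2/y=1\quad\text{on the unit circle.} \tag{8}$$

The second lemma supplies the filter $U$ that turns the noise into the least favourable changes of $Y$.

**Lemma 2.** *For $b\in(0,1)$ define, on the unit circle,*

$$U=-D-xwA,\qquad K=T(U+D)-1,\qquad \rho(b)=\langle|U|^2\rangle .$$

*(a) We have $|U|=c|B|$ and $\langle|K|^2\rangle=(\rho(b)+M(b))/b^2$.*

*(b) For all $k\ge1$, $\big\langle K\,\overline{w^k(U+D)}\big\rangle=0$. Consequently, every stable $\tilde T$ with $\tilde T(0)=1$ satisfies*

$$\big\langle|\tilde T(U+D)-1|^2\big\rangle=\langle|K|^2\rangle+\big\langle|\tilde T-T|^2x^2|A|^2\big\rangle. \tag{9}$$

*(c) The minimum in (4) is attained, and every minimizer satisfies $\sigma^2\rho(b)=d^2$ and $\sigma^2\langle|K|^2\rangle=V$.*

**Remark 1** (Abrupt changes)**.** The upper bound uses (2) only through $\sum_{t\le n}E\|Y(t+1)-Y(t)\|^2\le nd^2$. Theorem 1 therefore also holds under this total budget, which can be spent on a few large jumps.

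### 3.1 Nonnegative weights

The optimal predictor lies outside the weighted least-squares family at every noise level.

**Theorem 2.** *For all $d,\sigma>0$, the function $\Psi$ of Theorem 1 is not rational, and $\psi_k<0$ for some $k$. There are $\eta>0$ and an admissible pair under which every weighted least-squares estimator satisfies*

$$E\|f_t-Y(t+1)\|^2\ge V+\eta\qquad\text{for all }t.$$

*In particular, $V<2G^*$.*

### 3.2 Slow drift

Let $h>0$ be the unique solution of

$$\int_0^\infty\frac{\operatorname{arsinh}\big((\nu^2-1)/2h\big)}{\nu^2-1}\,d\nu=\frac{\pi^2}4, \tag{10}$$

and put

$$J=\frac1{2\pi}\int_0^\infty\Big(\sqrt{(\nu^2-1)^2+4h^2}-(\nu^2-1)\Big)d\nu .$$

**Theorem 3.** *As $d/\sigma\to0$,*

$$V\sim3(J/2)^{2/3}\,\sigma^{4/3}d^{2/3}.$$

*In the same limit, exponential smoothing with $f_1=z(1)$, $f_t=\alpha z(t)+(1-\alpha)f_{t-1}$ and $\alpha=2^{5/6}(d/\sigma)^{2/3}$ has worst-case long-run error per period at most $(J^{-2/3}+o(1))V$ under (1) and (2).*

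**Remark 2** (Size of the improvement)**.** Numerical evaluation of the two integrals gives $h\approx1.191$ and $J\approx0.9826$. Linearly decaying weights of length $N$ have mean lag asymptotic to $N/3$ and sum of squares asymptotic to $4/(3N)$. Hence $G^*\sim(4/3)^{1/3}\sigma^{4/3}d^{2/3}$. The limiting errors per period compare as follows.

| Quantity | Coefficient of $\sigma^{4/3}d^{2/3}$ |
|---|---|
| Den Boer's bound $2G^*$ | $2(4/3)^{1/3}\approx2.201$ |
| Bound for retuned exponential smoothing | $3\cdot4^{-1/3}\approx1.890$ |
| Optimum over all estimators | $3(J/2)^{2/3}\approx1.868$ |

### 3.3 Almost sure bounds on one-step changes

Now replace (2) by the stronger condition

$$\|Y(t+1)-Y(t)\|\le d\quad\text{a.s. for all }t. \tag{11}$$

The upper bound of Theorem 1 still applies. The Gaussian process behind the lower bound is excluded, but it can be imitated. We call an estimator *affine* if each $f_t$ is an affine function of the observations, with arbitrary matrix coefficients.

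**Theorem 4.** *Assume (1) with $\sigma_j^2=\sigma^2/m$, and (11).*

*(a) If $m\ge2$, every affine estimator has worst-case cumulative error at least $nV(d,\sigma)$.*

*(b) If $m=1$, every affine estimator has worst-case cumulative error at least $nV(\sqrt8\,d/\pi,\sigma)$.*

*(c) If $d$ and $\sigma$ are fixed and $m,n\to\infty$ with $\log n=o(m)$, the min-max cumulative error over all estimators is $(1+o(1))\,nV(d,\sigma)$.*

By Theorem 3, the ratio of the bound in (b) to $nV(d,\sigma)$ tends to $(8/\pi^2)^{1/3}\approx0.932$ as $d/\sigma\to0$.

## 4 Discussion

For changes bounded in mean square, the long-run min-max problem in den Boer's noise model has an exact solution. Negative weights give a strict gain in every period. Nonlinear estimators give at most a bounded further gain over the whole horizon. For slow drift, exponential smoothing captures almost all of the possible improvement on the bound $2G^*$.

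The lower bound relies on dependence between the process and the noise. If the two are known to be uncorrelated, den Boer's bound $G^*$ applies, and for slow drift it is smaller than $V$. Theorem 3 shows that much of his factor 2 is a real cost of not knowing the dependence.

Two questions remain. First, we have not found the exact value under (11) for $m=1$, or under the coordinatewise almost sure bounds of den Boer's Section 3.2. Our upper bound covers the latter set, with $d^2=\sum_jd_j^2$. Second, Theorem 4 does not determine how much nonlinear estimators gain under (11) in a fixed dimension.

## Appendix: proofs

By the Cauchy–Schwarz inequality, (8) implies that on the unit circle

$$|T\xi-H\xi'|^2\le b^{-2}\big(|\xi|^2+y|\xi'|^2\big)\qquad\text{for all }\xi,\xi'\in\mathbb C. \tag{12}$$

**Proof of Theorem 1.** The minimum is attained by Lemma 2(c), and the claims about $\Psi$ follow from Lemma 1.

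*Upper bound.* Take an admissible pair. Let $\tilde Y(s)=Y(s)-z(1)$ for $s\ge1$ and $\tilde Y(s)=0$ for $s\le0$. Let $u(s)=(D\tilde Y)(s)$ for $1\le s\le n+1$ and $\tilde\epsilon(s)=\epsilon(s)$ for $1\le s\le n$, and let both be zero elsewhere. Then $u(1)=-\epsilon(1)$, so

$$\sum_sE\|u(s)\|^2\le\sigma^2+nd^2 .$$

For $t\le n$, the error of (6) is

$$Y(t+1)-f_t=\big((1-H)\tilde Y-H\tilde\epsilon\big)(t+1)=(Tu-H\tilde\epsilon)(t+1).$$

Parseval's identity and (12), applied to each coordinate, give the pathwise bound

$$\sum_{t=1}^n\|Y(t+1)-f_t\|^2\le b^{-2}\Big(\sum_s\|u(s)\|^2+\sum_{j=1}^m\Big\langle y\,\Big|\sum_{s=1}^n\epsilon_j(s)w^s\Big|^2\Big\rangle\Big).$$

By (1), $E|\sum_s\epsilon_j(s)w^s|^2\le n\sigma_j^2$ whenever $|w|=1$. The expectation of the right side is therefore at most

$$b^{-2}\big(\sigma^2+nd^2+n\sigma^2M(b)\big)=nV+\sigma^2/b^2 .$$

*Lower bound.* Let $\epsilon_j(t)$, for $t\in\mathbb Z$ and $j\le m$, be independent $N(0,\sigma_j^2)$ variables. The functions $U$ and $K$ are smooth on the circle and have real Fourier coefficients. We can thus define the real stationary Gaussian processes

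$$u=U\epsilon,\qquad \zeta=(U+D)\epsilon,\qquad e=K\epsilon=T\zeta-\epsilon .$$

Let $\theta\sim N(0,LI)$ be independent of $\epsilon$, and set

$$Y(t)=\theta+\sum_{s=2}^tu(s). \tag{13}$$

By Lemma 2(c), $E\|u(t)\|^2=d^2$ and $E\|e(t)\|^2=V$. In particular, the pair is admissible.

We have $z(s)-z(s-1)=\zeta(s)$ for $s\ge2$. Hence $z(1),\dots,z(t)$ are measurable with respect to the $\sigma$-field $\mathcal F_t$ generated by $z(t)$ and $(\zeta(s))_{s\le t}$. Furthermore,

$$Y(t+1)=z(t)+\zeta(t+1)-\epsilon(t+1)=z(t)-\sum_{k\ge1}T_k\zeta(t+1-k)+e(t+1).$$

So $Y(t+1)$ and $e(t+1)$ have the same conditional covariance given $\mathcal F_t$.

By Lemma 2(b), $e(t+1)$ is independent of $(\zeta(s))_{s\le t}$. Consider the residual of $z_j(t)$ after projection on these variables. Its variance is at least $L$. Its covariance with $e_j(t+1)$ is $\gamma_{j,t}=\operatorname{Cov}(e_j(t+1),z_j(t)-\theta_j)$, which does not depend on $L$. The coordinates are independent, so Gaussian conditioning gives, for every estimator,

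$$E\|f_t-Y(t+1)\|^2\ge\sum_j\operatorname{Var}\big(e_j(t+1)\mid\mathcal F_t\big)\ge V-\frac1L\sum_j\gamma_{j,t}^2 . \tag{14}$$

Sum over $t\le n$ and let $L\to\infty$. ∎

**Proof of Lemma 1.** Write $P=D+bw^2F$ and $Q=b-wDF$. Since $S=D^2+b^2w=-wq$, expanding gives

$$DP+bwQ=S,\qquad bP-DQ=wFS. \tag{15}$$

Using $D(1/w)=-D(w)/w$, it also gives

$$P(w)P(1/w)-Q(w)Q(1/w)=q(w)\big(1-F(w)F(1/w)\big). \tag{16}$$

*Cancellation.* The zeros of $S$ are $w_b=e^{i\omega_b}$ and $\bar w_b$, and both are simple. As $q(w_b)=0$, we have $\sum_ka_k\cos k\omega_b=0$, so $|F(w_b)|=1$. The classical identity

$$\frac1\pi\int_0^\pi\frac{\cos k\omega-\cos k\omega_b}{\cos\omega-\cos\omega_b}\,d\omega=\frac{\sin k\omega_b}{\sin\omega_b}$$

and equation (3) yield

$$\operatorname{Im}\log F(w_b)=\sum_ka_k\sin k\omega_b=2\sin\omega_b\Big\langle\frac{\operatorname{arsinh}(q/2c)}q\Big\rangle=\frac{\pi-3\omega_b}2, \tag{17}$$

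where $\log F=\sum_ka_kw^k$. Since $D(e^{i\omega})=2\sin(\omega/2)e^{i(\omega-\pi)/2}$, it follows that $w_bD(w_b)F(w_b)=b$. Thus $Q(w_b)=0$, and $P(w_b)=0$ by (15). The same holds at $\bar w_b$ by conjugation. So $A$ and $B$ are stable, and their values at $0$ are as stated.

*Identities.* The first two identities in (7) follow from (15). On the circle, $|S|=|q|$, $|F|^2=y/x$ and $x-y=q$. Hence (16) gives

$$|A|^2-|B|^2=\frac{1-y/x}{q}=\frac1x$$

where $q\ne0$, and everywhere on the circle by continuity.

*No zeros.* On the circle we now have $A\neq0$, and $\tau=B/A$ satisfies $|\tau|<1$. We compute the winding number of $A$. Let $\operatorname{Arg}$ denote the principal argument.

For $0\le\omega\le\omega_b$ we have $|D|\le b$ and $A=wF/(b-D\tau)$. A continuous argument of $A(e^{i\omega})$ on this interval is

$$\vartheta_1(\omega)=\omega+\operatorname{Im}\log F-\operatorname{Arg}(1-D\tau/b).$$

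For $\omega_b\le\omega\le\pi$ we have $|D|\ge b$ and $A=1/(D+bw\tau)$. A continuous argument on this interval is

$$\vartheta_2(\omega)=(\pi-\omega)/2-\operatorname{Arg}(1+bw\tau/D).$$

Both principal arguments lie in $(-\pi/2,\pi/2)$. By (17), the remaining terms of $\vartheta_1$ and $\vartheta_2$ agree at $\omega_b$. So $\vartheta_1(\omega_b)-\vartheta_2(\omega_b)$ is a multiple of $2\pi$ of modulus less than $\pi$, and is therefore zero.

Also $\vartheta_1(0)=\vartheta_2(\pi)=0$. The argument of $A$ thus has no net change along the upper half circle, and by conjugation none along the lower half. By the argument principle, $A$ has no zeros in the disc. ∎

**Proof of Lemma 2.** On the circle $w\bar D=-D$. Conjugating the first identity in (7) therefore gives $b\bar B-D\bar A=w$. Multiply the second identity by $\bar B$ and by $\bar A$, and use this relation together with the third identity. The result is

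$$wF\bar B=wA+D/x,\qquad wF\bar A=wB+b/x .$$

Hence

$$U=-xwF\bar B,\qquad K=-xwB/b-1=-xwF\bar A/b .$$

(a) Since $x|F|=c$, we have $|U|=c|B|$ and $b^2|K|^2=c^2|A|^2=c^2|B|^2+y$. Average over the circle.

(b) We have

$$K\,\overline{(U+D)}=\frac{x^2F\bar A^2}{b}=\frac{c^2}{b}\,\overline{A^2/F}.$$

The function $A^2/F$ is stable, so $\langle w^kA^2/F\rangle=0$ for $k\ge1$. This proves the orthogonality. Equation (9) follows because $\tilde T-T$ has no constant term and $|U+D|=x|A|$.

(c) The objective in (4) is smooth and tends to $\infty$ as $b\to0$. As $b\to1$, the right side of (3) tends to $0$. Since $|q|\le4$, this forces $c\to\infty$, and so $M(b)\ge c-2\to\infty$. The minimum is therefore attained at an interior point. Any minimizer satisfies

$$bM'(b)=2\big(d^2/\sigma^2+M(b)\big). \tag{18}$$

Now take any $\beta\in(0,1)$, with associated functions $T_\beta$ and $H_\beta$, while $U$ and $K$ remain those of $b$. By part (a), by (9), and by (12) for the parameter $\beta$,

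$$\frac{\rho(b)+M(b)}{b^2}=\langle|K|^2\rangle\le\big\langle|T_\beta U-H_\beta|^2\big\rangle\le\frac{\rho(b)+M(\beta)}{\beta^2}.$$

The right side is thus minimized at $\beta=b$, which gives $bM'(b)=2(\rho(b)+M(b))$. Comparison with (18) yields $\rho(b)=d^2/\sigma^2$. Part (a) then gives $\sigma^2\langle|K|^2\rangle=V$. ∎

**Proof of Theorem 2.** *Non-rationality.* We show that $\Psi$ has no meromorphic extension to $\mathbb C$. If it had one, so would $F=bD\Psi/(S-b^2w^2\Psi)$. On the circle,

$$F(w)F(1/w)=y^2/c^2=1-qy/c^2 .$$

Then $2y+q$ would extend meromorphically to $\mathbb C\setminus\{0\}$, with square $q^2+4c^2$. But $q^2+4c^2$ has simple zeros, because $q'$ vanishes only at $\pm1$, where $q$ is real. This is a contradiction.

*A negative weight.* Suppose that all $\psi_k\ge0$. Then all $T_k\ge0$, so $T>0$ on $[0,1]$. Since $P>0$ on $[0,1]$, also $Q=bTP>0$ there.

The function $q$ is real on $[1,\infty)$. The formula

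$$F(w)=\exp\big(-2\operatorname{arsinh}(q(w)/2c)\big)\big/F(1/w)$$

therefore continues $F$ analytically along this ray, with positive values. For real $w>1$ we have $q(w)<0$ and $F(w)F(1/w)>1$, so the right side of (16) is positive. Moreover $Q(w)=b+w(w-1)F(w)>0$ and $Q(1/w)>0$. Thus (16) gives $P(w)\ne0$, and $\Psi=SF/(bP)$ continues analytically along $[1,\infty)$.

Pringsheim's theorem states that a power series with nonnegative coefficients and finite radius of convergence $r$ is singular at $w=r$ (Flajolet and Sedgewick, 2009, Theorem IV.6). So $\Psi$ must be entire, which contradicts the first step.

*The loss.* Fix $k$ with $\psi_k<0$, and use the Gaussian pair (13) with any $L$. Given weights $\varphi$ at time $t$, let $\tilde T$ be the polynomial with coefficients $\tilde T_i=\sum_{l\ge i}\varphi_l$. Then

$$Y(t+1)-f_t=(\tilde T\zeta-\epsilon)(t+1).$$

We have $(\tilde T_k-T_k)-(\tilde T_{k+1}-T_{k+1})=\varphi_k-\psi_k\ge|\psi_k|$, where $\varphi_k=0$ if $k\ge t$. Hence $\langle|\tilde T-T|^2\rangle\ge\psi_k^2/2$. By (9), the expected squared error is at least $V+\eta$, with

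$$\eta=\tfrac12\sigma^2\psi_k^2\min_{|w|=1}x^2|A|^2>0 .$$

Taking the minimizer of $G$ as weights gives $V+\eta\le2G^*$. ∎

**Proof of Theorem 3.** Substitute $\omega=b\nu$ and $c=h_bb^2$, and put $r_b(\nu)=4b^{-2}\sin^2(b\nu/2)-1$. Equation (3) becomes

$$\int_0^{\pi/b}\frac{\operatorname{arsinh}(r_b/2h_b)}{r_b}\,d\nu=\frac{\pi b(\pi-3\omega_b)}{4\sin\omega_b}.$$

As $b\to0$, the right side tends to $\pi^2/4$ and $r_b(\nu)\to\nu^2-1$. On the range of integration, $r_b(\nu)\ge4\nu^2/\pi^2-1$. If $h_b$ is replaced by a fixed positive number, dominated convergence shows that the left side tends to the corresponding integral in (10). Both integrals are strictly decreasing in that number, so $h_b\to h$.

The function $y/b^2$ is at most $h_b+1$, and is at most $h_b^2/r_b$ where $r_b>0$. Dominated convergence now gives $M(b)\sim Jb^3$.

The minimum of $d^2/b^2+\sigma^2Jb$ over $b>0$ is $3(J/2)^{2/3}\sigma^{4/3}d^{2/3}$, attained at $b^3=2d^2/(J\sigma^2)$. Using this $b$ in (4) gives the asymptotic upper bound on $V$, and in particular $V/\sigma^2\to0$. The function $M(b)/b^2$ is bounded away from zero on each interval $[b_0,1)$. So the minimizers in (4) tend to zero, and the matching lower bound follows.

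Exponential smoothing is (6) with $\psi_k=\alpha\lambda^k$, where $\lambda=1-\alpha$. Its filters are $T=1/(1-\lambda w)$ and $H=\alpha w/(1-\lambda w)$. Take $b=\alpha/\sqrt2=(2d^2/\sigma^2)^{1/3}$. Then (8) holds with $y$ replaced by $\tilde y=b^2\alpha^2/(|1-\lambda w|^2-b^2)>0$, and

$$\langle\tilde y\rangle=\frac{b^2\alpha^2}{\sqrt{(\alpha^2-b^2)((2-\alpha)^2-b^2)}}\sim b^3 .$$

The upper-bound argument of Theorem 1 bounds the long-run error per period by

$$\frac{d^2+\sigma^2\langle\tilde y\rangle}{b^2}\sim3\cdot4^{-1/3}\sigma^{4/3}d^{2/3}\sim J^{-2/3}V. \qquad ∎$$

**Proof of Theorem 4.** (a) The expected squared error of an affine estimator depends only on first and second moments. By (14), it suffices to reproduce these moments of the Gaussian pair $(u,\epsilon)$ with $\|u(t)\|=d$. We use the classical device of a sinusoid with random frequency.

Let $\Omega$ have density $|U(e^{i\omega})|^2/(2\pi\rho(b))$ on $(-\pi,\pi)$. This density is positive almost everywhere, since $|U|=c|B|$ and $B(0)\neq0$. Independently of $\Omega$, let $O:\mathbb C\to\mathbb R^m$ be a uniformly distributed real-linear isometry. Then

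$$E[O(\xi)]=0,\qquad E\big[O(\xi)O(\xi')^\top\big]=\operatorname{Re}\big(\xi\overline{\xi'}\big)\,I/m . \tag{19}$$

Set

$$u(t)=O\big(d\,e^{-i\Omega t}\big),\qquad \epsilon(t)=O\big(d\,e^{-i\Omega t}/U(e^{i\Omega})\big). \tag{20}$$

Both processes are centred, and $\|u(t)\|=d$. Since $d^2/\rho(b)=\sigma^2$, the matrices $E[u(t)u(t-k)^\top]$, $E[u(t)\epsilon(t-k)^\top]$ and $E[\epsilon(t)\epsilon(t-k)^\top]$ equal $\sigma^2I/m$ times

$$\langle|U|^2\bar w^k\rangle,\qquad\langle U\bar w^k\rangle,\qquad\langle\bar w^k\rangle,$$

respectively. These are the Gaussian covariances, and in particular (1) holds. Define $Y$ by (13) and let $L\to\infty$.

(b) Let $d'=\sqrt8\,d/\pi$. Let $\Theta$ be uniform on $(0,2\pi)$ and independent of $\Omega$ and $\theta$. The map $O(\xi)=\sqrt2\operatorname{Re}(e^{i\Theta}\xi)$ satisfies (19) with $m=1$. Construction (20) for the parameters $(d',\sigma)$ therefore gives a pair $(u',\epsilon)$ with the Gaussian first and second moments, where $u'(t)=(4d/\pi)\cos(\Theta-\Omega t)$.

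Replace $u'$ by the square wave $u(t)=d\operatorname{sgn}\cos(\Theta-\Omega t)$, for which (11) holds. Given $\Omega$, the difference $u(t)-u'(t)$ contains only harmonics of order at least three in $\Theta$. It is thus orthogonal to the constants, to $\theta$, and to all $u'(s)$ and $\epsilon(s)$. The replacement adds an orthogonal term to the error of any affine estimator, so the bound (14) for $(d',\sigma)$ remains valid.

(c) The upper bound follows from Theorem 1. For the lower bound, fix $d'<d$ and $\delta\in(0,1)$, and take the Gaussian pair (13) for $(d',\sigma)$. Given $z(1),\dots,z(t)$, the vector $Y(t+1)$ is Gaussian with covariance $v_tI/m$ for some constant $v_t$. By (14), we can choose $L$ so that $v_t\ge(1-\delta)V(d',\sigma)$ for all $t\le n$.

Among balls of a given radius, the one centred at the mean has the largest Gaussian probability (Anderson, 1955). Hence every estimator satisfies

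$$\Pr\big(\|f_t-Y(t+1)\|^2\ge(1-\delta)v_t\big)\ge\Pr\big(\chi^2_m\ge(1-\delta)m\big)=1-o(1).$$

Each $\|u(s)\|^2$ is distributed as $d'^2\chi^2_m/m$. The event that $\|u(s)\|>d$ for some $2\le s\le n+1$ therefore has probability at most $ne^{-\gamma m}=o(1)$, where $\gamma>0$ depends only on $d'/d$. On this event replace $Y$ by the constant $\theta$, and leave $\epsilon$ unchanged.

Once $Y$ is held constant after time $n+1$, the new pair satisfies (1) and (11). Under it, every estimator has cumulative error at least $(1-o(1))(1-\delta)^2nV(d',\sigma)$. By (4), $V(d',\sigma)\ge(d'/d)^2V(d,\sigma)$. Let $\delta\to0$ and $d'\to d$. ∎

## References

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6(2):170–176, 1955.

A. V. den Boer. Robust estimation of time-varying processes. Manuscript, University of Twente, 2013.

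J. Doyle, K. Zhou, K. Glover, and B. Bodenheimer. Mixed $H_2$ and $H_\infty$ performance objectives II: Optimal control. *IEEE Transactions on Automatic Control*, 39(8):1575–1587, 1994.

P. Flajolet and R. Sedgewick. *Analytic Combinatorics*. Cambridge University Press, Cambridge, 2009.

T. Kargin, J. Hajar, V. Malik, and B. Hassibi. Distributionally robust Kalman filtering over finite and infinite horizon. arXiv:2407.18837, 2024.

S. A. Kassam and H. V. Poor. Robust techniques for signal processing: A survey. *Proceedings of the IEEE*, 73(3):433–481, 1985.

V. Malik, T. Kargin, J. Hajar, and B. Hassibi. Optimal infinite-horizon mixed $H_2/H_\infty$ control. arXiv:2409.20020, 2024.

G. V. Moustakides and S. A. Kassam. Robust Wiener filters for random signals in correlated noise. *IEEE Transactions on Information Theory*, 29(4):614–619, 1983.

K. S. Vastola and H. V. Poor. Robust Wiener-Kolmogorov theory. *IEEE Transactions on Information Theory*, 30(2):316–327, 1984.

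K. Zhou, K. Glover, B. Bodenheimer, and J. Doyle. Mixed $H_2$ and $H_\infty$ performance objectives I: Robust performance analysis. *IEEE Transactions on Automatic Control*, 39(8):1564–1574, 1994.
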